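# The Cost of Conditioning in First-Order Knowledge Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

A compiled circuit pays off when it can be updated with evidence and queried again. For first-order d-DNNF circuits this update, called conditioning, is regarded as easy for unary relations and #P-hard for higher arities. However, the known reduction only shows that conditioning and model counting cannot both be easy. This paper asks which of the two is hard, and what a given set of observations costs. We show that every first-order d-DNNF can be conditioned in polynomial time on relations of any arity. The price is paid in nesting depth, and we determine it up to a constant factor. Suppose that fully observed relations divide $n$ constants into interchangeability classes of sizes $n_i$. Among polynomial-size circuits that can be counted from cardinalities alone, depth of order $\sum_i\min(1,n_i/\log n)$ suffices for every fixed compiled theory and is necessary for one. The lower bound holds for each individual evidence term and needs no complexity assumption. It yields a converse to the Boolean rank condition for lifted inference.

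## 1 Introduction

Knowledge compilation turns a logical theory into a circuit on which queries such as model counting are cheap. Conditioning inserts observed truth values into that circuit, so that one compilation serves many sets of evidence. For propositional d-DNNF circuits both operations are polynomial (Darwiche and Marquis 2002).

First-order d-DNNF (FO d-DNNF) circuits bring this approach to lifted probabilistic inference (Van den Broeck et al. 2011). Van den Broeck and Davis (2012) showed how to compile a theory so that it accepts unary evidence. They also reduced #2SAT to conditioning on binary relations followed by counting. Taking counting to be polynomial, they concluded that conditioning a FO d-DNNF on binary relations is #P-hard.

Later work identified tractable binary evidence: that of bounded Boolean rank (Van den Broeck and Darwiche 2013) and, for two-variable theories, that of bounded treewidth (Kůla et al. 2025). Both conditions are only sufficient. Meng et al. (2026) proved an unconditional lower bound for compiling a two-variable theory, but it concerns propositional circuits and does not constrain first-order nodes.

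This paper starts from a gap in the hardness argument. Counting is polynomial for each *fixed* circuit, with a degree that depends on how deeply its first-order nodes are nested. Nothing prevents conditioning from increasing that depth. So is conditioning itself hard, and how much depth does a given evidence term require?

We make two main contributions. The first is a polynomial-time algorithm that conditions any FO d-DNNF on evidence of any arity. The reduction of Van den Broeck and Davis is correct, but the hardness belongs to counting. The second is an unconditional lower bound showing that the depth our algorithm produces is optimal, up to a constant factor, on every fully observed relation.

For lifted inference, these results identify exactly the families of evidence that preserve polynomial size and bounded depth. We also show that the friends and smokers theory loses this property as soon as people are observed in pairs, although counting remains easy.

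## 2 First-Order Circuits

This section fixes the circuit language, the requirements of lifted counting, and our measure of evidence. The domain $\Delta$ is an explicit set of $n\ge2$ constants. Logarithms are binary.

### 2.1 First-Order Knowledge Compilation

We use the node types and domain constraints listed by Van den Broeck and Davis (2012). A *range* is an intersection of sets and complements of sets, where each set is

- a *named domain*, that is, an explicit subset of $\Delta$,
- a domain variable, or
- a singleton $\{t\}$, with $t$ a constant or a logical variable.

A circuit is a rooted directed acyclic graph. Its leaves are literals and truth values. Its inner nodes are conjunctions, disjunctions, inclusion-exclusion nodes $\mathrm{IE}(\phi,\psi,\chi)$ representing $\phi\vee\psi$, and the *set nodes* $\bigwedge_{X\in R}\phi$ and $\bigvee_{F\subseteq R}\phi$, where $R$ is a range. On each path, a variable is bound before it is used, and at most once. The *size* $N$ is the number of nodes. The *depth* $d$ is the largest number of set nodes on a path.

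The *grounding* unfolds the circuit into a tree and gives each set node one operand per value of its variable. The circuit is a *FO d-DNNF* if its grounding has three properties:

- The operands of every conjunction mention disjoint atoms (decomposability).
- The operands of every disjunction are pairwise inconsistent (determinism).
- Every IE node satisfies $\chi\equiv\phi\wedge\psi$.

A *walk* is a path from the root of the grounding. Its *instance* is the circuit node where it ends, together with the bindings it has made. The instance determines the subtree below the walk.

**Example 1.** The friends and smokers theory

$$\mathrm{smokes}(X)\wedge\mathrm{friends}(X,Y)\Rightarrow\mathrm{smokes}(Y)\tag{1}$$

has the following circuit of depth three:

$$\bigvee_{F\subseteq\Delta}\Big(\bigwedge_{X\in F}\mathrm{smokes}(X)\wedge\bigwedge_{X\in\overline F}\neg\,\mathrm{smokes}(X)\wedge\bigwedge_{X\in F}\bigwedge_{Y\in\overline F}\neg\,\mathrm{friends}(X,Y)\Big).$$

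### 2.2 Counting with Cardinalities

The counting algorithm of Van den Broeck et al. (2011) evaluates one operand of a set conjunction, and one operand per cardinality of a set disjunction. It computes with the sizes of sets and ignores their members. We make the assumption behind this explicit.

The *trace* of a walk lists the set nodes it has passed, together with the cardinality of the subset chosen at each set disjunction. A circuit is *uniform* if walks that have the same trace and end at the same set node find ranges of the same cardinality there. Example 1 is uniform. Adding a node with range $F\cap\{c\}$ would break uniformity.

Define

$$\mathrm{cost}(C)=(3nN)^{d+1}.$$

We will use the following *labeling bound* several times. There are at most $N\sum_{j\le d}(3nN)^j\le\mathrm{cost}(C)$ ways to choose a node and a sequence of at most $d$ set nodes, each carrying one of $3n$ labels.

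**Proposition 1.** *Fix a vocabulary and positive rational literal weights that depend only on predicate and sign. The weighted model count of a uniform FO d-DNNF is computable in time polynomial in its length and cost.*

*Proof.* Normalize the weights to probabilities. By induction from the leaves, the probability of the formula below a walk depends only on its trace and end node. A set conjunction raises one value to the power $|R|$. A set disjunction returns $\sum_j\binom{|R|}{j}p_j$, where $p_j$ is the value for a subset of size $j$. The other nodes multiply, add and subtract. Evaluate one representative walk for each trace and end node, and apply the labeling bound. □

A family of circuits has polynomial cost exactly when it has polynomial size and bounded depth.

### 2.3 Evidence

Evidence is a consistent conjunction $\gamma$ of ground literals, called a *term*. The conditioned theory $\Sigma|\gamma$ substitutes the observed values into $\Sigma$. A circuit for it mentions only unobserved atoms. A term is *complete* on a set of predicates if it assigns all their ground atoms.

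Two constants are *interchangeable* if transposing them maps $\gamma$ to itself. This is an equivalence relation, and we call its classes the *classes of $\gamma$*. For graphs, their number is the neighborhood diversity of Lampis (2012). If the classes have sizes $n_1,n_2,\ldots$, define

$$\kappa(\gamma)=\sum_i\min\Big(1,\frac{n_i}{\log n}\Big).$$

We always have $1\le\kappa(\gamma)\le n/\log n$.

**Example 2.** Evidence on $q$ unary predicates has $\kappa\le3^q$. For large $n$, an equivalence relation with $\sqrt n$ equal parts has $\kappa=\sqrt n$, and a perfect matching has $\kappa=n/\log n$.

## 3 First-Order Conditioning

We first give the conditioning algorithm and then prove that its depth is optimal. Figure 1 summarizes the results for three readings of the conditioning problem.

| Setting | Counting | Conditioning, arity 1 | Conditioning, arity ≥ 2 |
|---|---|---|---|
| All uniform FO d-DNNFs | #P-hard | Polynomial | Polynomial |
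| Any language with polynomial counting that contains the singleton circuits of Section 3.1 | Polynomial | #P-hard | #P-hard |
| Fixed input circuit, uniform output of polynomial cost | Polynomial | Polynomial | Possible for all circuits iff $\kappa$ is bounded |

Figure 1: Complexity of Conditioning and Counting

### 3.1 Conditioning on Relations of Any Arity

The algorithm splits ranges against the evidence, as in shattering (de Salvo Braz, Amir, and Roth 2005). The resulting cases share their subcircuits. Moreover, one logical variable can store $\lfloor\log n\rfloor$ bits, which explains the logarithm in $\kappa$.

**Theorem 2.**

*(a) Given any FO d-DNNF $C$ and any term $\gamma$, a uniform FO d-DNNF for $C|\gamma$ can be computed in time polynomial in $n$ and the lengths of $C$ and $\gamma$.*

*(b) If $C$ is fixed, apart from the contents of its named domains, this can be done in polynomial time with output depth $O(\kappa(\gamma))$. Over a fixed vocabulary, the output then has cost $n^{O(\kappa(\gamma))}$.*

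*Proof.* Let $C$ have depth $d$. The construction takes a partition of $\Delta$ into sets $K_1,\ldots,K_k$ and a rest $S$. Each $K_i$ must lie within a class of $\gamma$, contain no constant of $C$, and not be split by a named domain of $C$. If $k>0$, first unfold $C$ into a tree.

Cut $S$ into $\ell=\lceil|S|/\lfloor\log n\rfloor\rceil$ blocks $S_j$ of size at most $\lfloor\log n\rfloor$. Give the subsets of each block distinct *codes* in $\Delta$.

*Cells.* Each node receives a list of at most $2^dk$ ranges, called cells, which partition $\Delta\setminus S$. Some may evaluate to the empty set. The cells of the root are the $K_i$. Below a set conjunction over $X$, each cell is split by $\{X\}$ and its complement. Below a set disjunction over $F$, each cell $P$ is split by a new domain variable $F_P$ and its complement.

The new circuit keeps the logical variables of $C$. It represents $F$ by the *pieces* $F_P=F\cap P$ and by logical *code variables* $Z_{F,j}$, which hold the code of $F\cap S_j$. The expression of a cell places it inside or outside every set that occurs in a range $R$ at its node. We say that $R$ *selects* the cell if this places it inside $R$. Otherwise it is disjoint from $R$.

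*Switches.* If ranges $R_1,R_2,\ldots$ partition $\Delta$ and $Y$ is fresh, the *switch*

$$\bigwedge_i\ \bigwedge_{Y\in\{t\}\cap R_i}\psi_i$$

grounds to the single $\psi_i$ with $t\in R_i$. It is decomposable and adds one to the depth.

For $W\subseteq S_j$, the condition $W\subseteq R$ can be checked on each factor of $R$ separately. Factors without variables are decided during the construction. Each of the at most $d$ variables of $R$ requires one test of whether $X$, or $Z_{F,j}$, belongs to a named domain. At most $d$ nested switches therefore give a circuit $\mathrm{if}(W\subseteq R,\psi_1,\psi_0)$, which grounds to $\psi_1$ when the condition holds and to $\psi_0$ otherwise.

*Translation.* Each node $\phi$ is translated once, into $\phi^*$. Truth values and propositional inner nodes, including IE nodes, are kept.

A set conjunction $\bigwedge_{X\in R}\phi$ becomes

$$\bigwedge_{P\text{ selected}}\ \bigwedge_{X\in P}\phi^*\ \wedge\ \bigwedge_{c\in S}\mathrm{if}\Big(\{c\}\subseteq R,\bigwedge_{X\in\{c\}}\phi^*,\ \mathit{true}\Big),$$

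where the conjunctions over $P$ and $c$ are ordinary nodes.

A set disjunction $\bigvee_{F\subseteq R}\phi$ becomes a chain with one set disjunction per cell $P$. It ranges over $F_P\subseteq P$ if $P$ is selected, and over $F_P\subseteq\emptyset$ otherwise. The chain ends in $\psi_1$, where $\psi_{\ell+1}=\phi^*$ and $\psi_j$ is the ordinary disjunction, over all $W\subseteq S_j$, of

$$\mathrm{if}\Big(W\subseteq R,\bigwedge_{Z_{F,j}\in\{\mathrm{code}(W)\}}\psi_{j+1},\ \mathit{false}\Big).$$

A literal becomes a decision tree of switches. The tree determines which of the sets $K_i$ and $\{c\}$, for $c\in S$, contains each variable of the literal, and which of these variables are equal. The answers fix the ground atom up to permutations within the $K_i$, and hence fix its status in $\gamma$. A branch ends in the appropriate truth value if the atom is observed, and in the literal otherwise. We stop a branch as soon as no atom of $\gamma$ fits its answers. Each atom fits at most one branch, so the tree has height at most $d^2$ and at most $d^2|\gamma|$ switches.

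*Correctness.* Every instance of $\phi^*$ represents an instance of $\phi$. By induction, it is equivalent to that instance conditioned on $\gamma$, and it mentions only unobserved atoms of that instance. Indeed, a translated set conjunction enumerates every element of $R$ exactly once. A translated set disjunction enumerates every subset of $R$ exactly once, and different choices along its chain lead to disjoint collections of subsets. Conditioning preserves inconsistency and equivalence. Decomposability, determinism and the IE property are therefore inherited.

*Uniformity.* Let $G$ be the group of permutations that preserve each $K_i$ and fix $S$ pointwise. Consider two walks with the same trace. Their code variables agree, because each is bound to a constant by its set node.

We claim that some $\pi\in G$ maps the pieces and original logical variables of the first walk to those of the second. Argue by induction along the trace. Each such variable ranges over $\emptyset$, a singleton in $S$, or a cell. Any permutation of a cell lies in $G$ and preserves all earlier pieces and original variables. It can therefore be composed with $\pi$ to match the two new elements, or the two new subsets of equal size.

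Every range either depends only on code variables, or is built from $G$-invariant sets, pieces and original variables. In both cases the two walks find the same cardinality.

*Size and depth.* Each node yields $O(2^dk)+\mathrm{poly}(n,d,|\gamma|)$ nodes. The new depth is at most

$$d\big(2^dk+(d+1)(\ell+1)\big)+d^2.$$

For (a), take $k=0$, so that no unfolding occurs. For (b), refine the classes of $\gamma$ by the constants and named domains of $C$. This splits each class into $O(1)$ parts. Let the $K_i$ be the parts with more than $\log n$ elements. Then $k+\ell=O(\kappa(\gamma))$. □

**Consequences for Knowledge Compilation** Van den Broeck and Davis (2012, Lemma 3) give a fixed theory, with a fixed FO d-DNNF, that represents any 2-CNF after conditioning on binary literals. Theorem 2(a) carries out that conditioning in polynomial time. Hence #2SAT reduces to counting alone.

**Corollary 3.** *Model counting is #P-hard for uniform FO d-DNNFs given as input.*

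One might try to recover the gap between arities one and two by admitting all circuits on which counting is fast. This fails as well. A *singleton circuit* is a FO d-DNNF without set disjunctions in which every range has the form $\{t\}$. The probability of a node is then independent of the bindings, so one pass suffices for counting. These circuits share subcircuits up to renaming, an idea used propositionally by Bart et al. (2014).

**Proposition 4.** *In any language that contains the singleton circuits and supports polynomial-time counting, conditioning on unary literals is #P-hard.*

*Proof.* Take $m^2$ constants $c_{ij}$. For $k\le m$, let $X^k$ be a $k\times k$ matrix of logical variables. Let $P_0=\mathit{true}$, and let $P_k$ be the disjunction over $j\le k$ of the conjunction of

- the literal $\mathrm p(X^k_{1j})$,
- negative $\mathrm p$-literals for the other entries of row $1$ and column $j$, and
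- a chain of singleton set conjunctions that binds $X^{k-1}$ to the remaining submatrix and ends in the shared node $P_{k-1}$.

Bind $X^m$ to $(c_{ij})$ above $P_m$. The first row makes each disjunction deterministic. Matrix entries remain distinct constants, which gives decomposability. The circuit has $O(m^4)$ nodes, and its models are the permutation matrices.

Given a 0/1 matrix, condition on $\neg\,\mathrm p(c_{ij})$ at its zeros and count. The result is its permanent, which is #P-hard to compute (Valiant 1979). □

Repeating the argument of $\mathrm p$ gives the same result for every higher arity.

### 3.2 A Matching Lower Bound

Next, we show that the depth in Theorem 2(b) cannot be improved, even by compiling the conditioned theory from scratch.

**Certificates** A *certificate* of an instance is a subtree of its grounding that keeps all operands of each conjunction, keeps one operand of each disjunction, and contains no *false* leaf. Here $\mathrm{IE}(\phi,\psi,\chi)$ counts as a disjunction of $\phi$ and $\psi$. By decomposability, a certificate mentions each atom at most once. An assignment satisfies an instance exactly when it satisfies the literals of one of its certificates.

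If a root certificate passes through an instance, we may replace the part below it by any other certificate of that instance. This *exchange* argument is standard for propositional circuits (Bova et al. 2016). It does not suffice here, since one set disjunction creates exponentially many instances. The next lemma limits how a uniform circuit can use them.

Given two constants $x,x'$, the *shadow* of a tuple replaces every occurrence of $x$ or $x'$ by a star.

**Lemma 5.** *Let $T$ be a root certificate of a uniform FO d-DNNF that chooses the subset $B$ at a set disjunction with range $A$. Let $x\in B$ and $x'\in A\setminus B$. Then there is a root certificate $T'$ inconsistent with $T$, and a bijection between their literals that preserves predicate, sign and shadow.*

*Proof.* Let $\pi$ transpose $x$ and $x'$. Copy $T$, but choose $\pi B$ at this disjunction. Below it, build $T'$ from the top down. We maintain that corresponding walks have the same end node and trace, and that their bindings agree outside $\{x,x'\}$. For this purpose a logical variable is viewed as a singleton.

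At a propositional node, make the same choice as $T$. At a set node, the two ranges $R$ and $R'$ agree outside $\{x,x'\}$, since intersection and complement preserve this property. By uniformity they have equal size. Hence $R'=\rho R$, where $\rho$ is $\pi$ or the identity. At a set conjunction, match the operand for $a$ with the operand for $\rho a$. At a set disjunction where $T$ chooses $D$, choose $\rho D$. Both steps maintain the invariant.

Corresponding leaves are the same circuit node, with arguments of the same shadow. Finally, $T$ and $T'$ choose different operands of a deterministic node, so they are inconsistent. □

**The Theory** Fix a finite set $\mathcal E$ of evidence predicates of positive arity. Let $\Psi$ consist of

$$\mathrm h(X,Y)\Leftrightarrow\mathrm s(X)\oplus\mathrm s(Y)\tag{2}$$

and, for each $\mathrm e/r\in\mathcal E$ and each $I\subseteq\{1,\ldots,r\}$ of odd size,

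$$\mathrm g_{\mathrm e,I}(X_1,\ldots,X_r)\Leftrightarrow\mathrm e(X_1,\ldots,X_r)\oplus\bigoplus_{i\in I}\mathrm s(X_i).\tag{3}$$

For binary evidence, $\Psi$ has two logical variables. For every $\mathcal E$ it has a fixed uniform circuit: choose the extension $F$ of $\mathrm s$, let each variable range over $F$ and $\overline F$ separately, and branch on each $\mathrm e$-atom.

Let $\gamma$ be a term on $\mathcal E$. For $b\in\{0,1\}$, let $\gamma^b$ be the complete term that gives the value $b$ to every unobserved $\mathcal E$-atom. For $\sigma\subseteq\Delta$, let $\omega_\sigma$ be the unique model of $\Psi|\gamma$ that follows $\gamma^b$ and gives $\mathrm s$ the extension $\sigma$.

Fix a uniform FO d-DNNF for $\Psi|\gamma$. No two models differ in exactly one atom. Every root certificate therefore mentions all unobserved atoms and spells out a single model. By exchange, all certificates of an instance that occurs in a root certificate mention the same atoms. Choose a root certificate $T_\sigma$ for each $\omega_\sigma$.

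**Lemma 6.** *Suppose that $T_\sigma$ chooses $B$ at a set disjunction with range $A$, and that $\emptyset\ne B\ne A$. Then $A$ lies within one class of $\gamma^b$, and $B$ is $A\cap\sigma$ or $A\setminus\sigma$.*

*Proof.* Take any $x\in B$ and $x'\in A\setminus B$. Let $\omega'\ne\omega_\sigma$ be the model spelled out by the certificate of Lemma 5. Signs are preserved, so $\omega'$ also follows $\gamma^b$. Thus $\omega'=\omega_{\sigma'}$ for some $\sigma'\ne\sigma$.

Shadows are preserved, so $\sigma'$ has the same size as $\sigma$ and agrees with it outside $\{x,x'\}$. Hence exactly one of $x,x'$ lies in $\sigma$, and both change membership in $\sigma'$.

Fix $\mathrm e\in\mathcal E$ and a shadow whose set $J$ of starred positions is nonempty. Identify the tuples with this shadow with the vectors $z\in\{\pm1\}^J$, where $z_i=-1$ means that the $i$th entry lies in $\sigma$. Put $E(z)=-1$ if $\gamma^b$ makes $\mathrm e$ true on the tuple, and $E(z)=1$ otherwise.

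Let $I\subseteq J$ have odd size. Among the $\mathrm g_{\mathrm e,I}$-atoms with this shadow, the number false in $\omega_\sigma$ minus the number true is

$$\sum_zE(z)\prod_{i\in I}z_i.$$

In $\omega_{\sigma'}$ all these atoms have the opposite value, so the sum changes sign. By Lemma 5 it is also unchanged, so it is zero. Thus all Fourier coefficients of $E$ of odd degree vanish, and $E(-z)=E(z)$.

The map $z\mapsto-z$ is the transposition of $x$ and $x'$. Since $\mathrm e$ and the shadow were arbitrary, $x$ and $x'$ are interchangeable in $\gamma^b$. We have shown that every pair in $B\times(A\setminus B)$ is interchangeable and is separated by $\sigma$. Both claims follow. □

Call an instance *open* if two of its certificates disagree on an $\mathrm s$-atom. The root is open, leaves are not, and an open conjunction has an open operand. Descending through open instances of a root certificate therefore leads to an open disjunction whose chosen operand is not open. Call this operand an *exit*.

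**Lemma 7.** *All root certificates that pass through a given exit give $\mathrm s$ the same extension.*

*Proof.* Let $T$ reach the exit from the open disjunction $u$, and let $U$ be the part of $T$ below the exit. Some certificate of $u$ disagrees with $U$ on an atom $\mathrm s(x)$. Exchanging it into $T$ gives a second model, and $U$ mentions every atom on which the two models differ.

By Formula 2, for each $y$ the models differ on $\mathrm s(y)$ or on $\mathrm h(x,y)$. So $U$ mentions $\mathrm s(x)$ and, for each $y$, one of these two atoms. Hence all models that contain the literals of $U$ give $\mathrm s$ the same extension.

Now exchange $U$ into any other root certificate through the exit. This changes no $\mathrm s$-atom, because the exit is not open. That certificate therefore agrees with $T$ on $\mathrm s$. □

Let $\mathrm{out}_d(\gamma)$ be the number of constants outside the $d$ largest classes of $\gamma$.

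**Theorem 8.** *Let $\gamma$ be any term on $\mathcal E$, and let $b\in\{0,1\}$. Every uniform FO d-DNNF $C$ for $\Psi|\gamma$, of size $N$ and depth $d$, satisfies*

$$N\ \ge\ \frac{2^{\,\mathrm{out}_d(\gamma^b)/(d+1)}}{3n}\qquad\text{and}\qquad\mathrm{cost}(C)\ \ge\ n^{\kappa(\gamma^b)/2}.$$

*Proof.* For each $\sigma$, follow $T_\sigma$ to an exit. Record the end node and the set nodes passed. Label each set conjunction with the chosen element. Label each set disjunction "empty", "full", or, using Lemma 6, with a class of $\gamma^b$ and a bit that distinguishes $A\cap\sigma$ from $A\setminus\sigma$. A node has at most $2n+2\le3n$ possible labels. Finally, record the restriction of $\sigma$ to the at most $d$ classes named in the labels.

This record determines the bindings one after another. It therefore determines the exit, and by Lemma 7 it determines $\sigma$. The labeling bound gives

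$$2^n\le\mathrm{cost}(C)\cdot2^{\,n-\mathrm{out}_d(\gamma^b)},$$

which is the first claim. For the second, $\kappa(\gamma^b)\le d+\mathrm{out}_d(\gamma^b)/\log n$, so

$$n^{\kappa(\gamma^b)}\le n^d\,2^{\,\mathrm{out}_d(\gamma^b)}\le\mathrm{cost}(C)^2.\qquad\square$$

If $N\le n^c$, then $\mathrm{cost}(C)\le n^{(c+3)(d+1)}$. Combining Theorems 2 and 8 answers our question.

**Corollary 9.** *For every complete term $\gamma$ on $\mathcal E$, the least cost of a uniform FO d-DNNF for $\Psi|\gamma$ is $n^{\Theta(\kappa(\gamma))}$, with constants that depend only on $\mathcal E$. Polynomial size is attained at depth $O(\kappa(\gamma))$, and size at most $n^c$ requires depth at least $\kappa(\gamma)/(2c+6)-1$.*

### 3.3 Conditioning with Arbitrary Symmetries

A counting algorithm might recognize isomorphic operands without relying on uniformity. In the spirit of Van den Broeck (2013), call a FO d-DNNF *automorphic* if, at each set disjunction in its grounding, operands for subsets of equal size are equivalent up to some permutation of $\Delta$. An exponential lower bound also holds for these circuits.

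Let $\Psi'$ consist of Formula 2 and

$$\mathrm g(X,Y,Z)\Leftrightarrow\mathrm e(X,Y)\oplus\mathrm s(Z).$$

It has a fixed circuit that chooses the extension $F$ of $\mathrm s$, branches on each $\mathrm e(X,Y)$, and then lets $Z$ range over $F$ and $\overline F$.

**Theorem 10.** *Let $\gamma$ be a complete term on $\mathrm e$. The cost of any automorphic FO d-DNNF for $\Psi'|\gamma$ is at least the number of orbits of the automorphism group of $\gamma$ on subsets of $\Delta$. For a directed path, this number is $2^n$.*

*Proof.* Again no two models differ in exactly one atom. The proof of Lemma 7 did not use uniformity, so it applies. Order the constants, start from a root certificate in which $\mathrm s$ has extension $\sigma$, and descend through open instances.

Suppose that an open set disjunction chooses $B$, and let $U$ be the set of literals below it. Let $B_0$ consist of the first $|B|$ elements of the range, and let $\pi$ map the operand for $B$ to the operand for $B_0$. Both operands are satisfiable. All their certificates mention exactly the atoms of $U$, and no two differ in just one atom. So both operands depend on exactly these atoms. It follows that $\pi U$ is the set of literals of a certificate for $B_0$. Exchange that certificate in.

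As in Lemma 7, there is an $x$ such that $U$ mentions $\mathrm s(x)$, every $\mathrm g(y,z,x)$, and, for each $y$, one of $\mathrm s(y)$ and $\mathrm h(x,y)$. These literals determine both $\mathrm s$ and $\mathrm e$. The new model contains $\pi U$ and has the same evidence. Hence $\pi$ is an automorphism of $\gamma$, and the exchange replaces the extension of $\mathrm s$ by its image under $\pi$.

Continue in this way until an exit is reached. By Lemma 7, the exit determines a set in the orbit of $\sigma$. Its bindings are described by one element or cardinality per set node, so the labeling bound applies. □

## 4 Evidence in Lifted Probabilistic Inference

Conditional probabilities are obtained from the weighted model counts of conditioned theories. Call a family of terms on $\mathcal E$ *compilable* if every fixed FO d-DNNF, conditioned on its members, has uniform circuits of polynomial size and bounded depth.

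**Theorem 11.** *A family of terms, complete or not, is compilable if and only if $\kappa$ is bounded on it.*

*Proof.* Sufficiency is Theorem 2(b). Conversely, Theorem 8 bounds $\kappa_b=\kappa(\gamma^b)$ for both values of $b$. The classes of $\gamma$ are the nonempty intersections of a class of $\gamma^0$ with a class of $\gamma^1$. At most $\kappa_0\kappa_1$ of them arise from two classes of size at least $\log n$. The others together contain at most $(\kappa_0+\kappa_1)\log n$ constants. Thus $\kappa(\gamma)\le\kappa_0\kappa_1+\kappa_0+\kappa_1$. □

**Positive Result** Van den Broeck and Davis (2012, Section 3.3) left open whether a circuit that was not prepared for unary evidence can be conditioned on it. It can: by Example 2 and Theorem 2, every fixed circuit accepts such evidence and keeps polynomial-time counting. This remains true after adding arbitrary literals, of any fixed arity, among $O(\log n)$ of the constants.

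**Negative Result** The Boolean rank of a binary relation is the least number of Cartesian products whose union is the relation. Van den Broeck and Darwiche (2013) showed that bounded rank suffices for efficient conditioning. For compilation it is also necessary, up to the diagonal.

**Corollary 12.** *Consider a family of complete terms on one binary predicate that is closed under restriction to subdomains. It is compilable if and only if its relations agree off the diagonal with relations of bounded Boolean rank.*

*Proof.* Rank $\rho$ with an arbitrary diagonal gives at most $2\cdot4^\rho$ classes, so $\kappa$ is bounded.

Conversely, suppose that a member has $q\ge2$ classes. Keep one constant from each. For each pair of these, keep at most one further constant to witness that they are not interchangeable. The restriction has at most $q^2$ constants and at least $q$ classes, so its $\kappa$ is at least $q/(2\log q)$. By Theorem 11, $q$ is bounded. Off the diagonal, the relation is constant on each product of two classes. Adjusting the diagonal gives Boolean rank at most $q$. □

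The obstacle also arises in standard models. Van den Broeck and Darwiche (2013) suggested functional relations as a further tractable kind of evidence, and Kůla et al. (2025) count in polynomial time under evidence of bounded treewidth. Neither property guarantees a circuit of polynomial cost, even for friends and smokers.

**Theorem 13.** *Let $\Delta=\{a_1,b_1,\ldots,a_m,b_m\}$ with $m\ge2$, and let*

$$\gamma=\bigwedge_i\big(\mathrm{friends}(a_i,b_i)\wedge\mathrm{friends}(b_i,a_i)\big).$$

*Every uniform FO d-DNNF $C$ for Formula 1 conditioned on $\gamma$ has cost $2^{\Omega(n)}$.*

*Proof.* In every model, the smokers form a union of pairs $\{a_i,b_i\}$. Each root certificate therefore mentions all smokes-atoms. It also contains the *forced* literal $\neg\,\mathrm{friends}(x,y)$ for every smoker $x$ and non-smoker $y$. For each union of pairs $\sigma$, take the model with smokers $\sigma$ in which all other friendships are true. Let $T_\sigma$ be a root certificate that it satisfies.

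We claim that $T_\sigma$ chooses the empty or the full subset at every set disjunction. Otherwise, take $T'$ from Lemma 5. Replacing one smoker by a non-smoker would break a pair, so $T'$ also has smokers $\sigma$. It has as many negative friends-literals as $T_\sigma$, and hence only the forced ones. The chosen model then satisfies both certificates, a contradiction. By the labeling bound, all the $T_\sigma$ together contain at most $\mathrm{cost}(C)$ instances.

We finish with a rectangle argument in the style of Bova et al. (2016). In $T_\sigma$, descend to a lowest vertex below which more than $2m/3$ of the atoms $\mathrm{smokes}(a_i)$ occur. It is a conjunction. Order the operands of every instance in a fixed way. Then one operand, or an initial segment of the operands, mentions between $m/3$ and $2m/3$ of these atoms.

An instance has at most $\max(n,N)^2\le\mathrm{cost}(C)^2$ intervals of operands. So a family $\mathcal R$ of at least $2^m/\mathrm{cost}(C)^3$ sets $\sigma$ shares one instance and one interval. By decomposability, the set $J$ of indices $i$ with $\mathrm{smokes}(a_i)$ below this interval is the same throughout $\mathcal R$.

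Let $\sigma,\tau\in\mathcal R$, and suppose that $a_i,a_j\in\sigma\setminus\tau$ with $i\in J$ and $j\notin J$. Exchange the part of $T_\sigma$ below the interval into $T_\tau$. The result contains $\mathrm{smokes}(a_i)$ and $\neg\,\mathrm{smokes}(a_j)$, so it must contain $\neg\,\mathrm{friends}(a_i,a_j)$. Neither certificate has that literal, a contradiction.

Thus $\sigma\setminus\tau$ avoids all pairs indexed by $J$, or all pairs indexed by its complement. Both index sets have at least $m/3$ elements. Counting the possible $(\sigma,\tau)$ gives

$$|\mathcal R|^2\le2\cdot4^m(3/4)^{m/3}.$$

Therefore $\mathrm{cost}(C)^6\ge\tfrac12(4/3)^{m/3}$. □

The model count in Theorem 13 is simply $\sum_j\binom mj2^{\,n^2-n-4j(m-j)}$. The failure to compile is therefore unrelated to #P-hardness.

## 5 Conclusions

First-order d-DNNF circuits can be conditioned on relations of any arity in polynomial time. Evidence increases their depth, and $\kappa(\gamma)$ measures by how much. For complete evidence, this measure is optimal up to a constant factor on every term. For arbitrary evidence, it decides which families preserve polynomial size and bounded depth.

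The lower bounds concern the size and depth of circuits built from the nodes of Section 2. They do not cover further node types such as domain recursion (Van den Broeck 2011). Nor do they bound the running time of every counting algorithm, since some deep circuits, such as those of Proposition 4, can be counted quickly.

## References

Bart, A.; Koriche, F.; Lagniez, J.-M.; and Marquis, P. 2014. Symmetry-Driven Decision Diagrams for Knowledge Compilation. In *Proceedings of ECAI*.

Bova, S.; Capelli, F.; Mengel, S.; and Slivovsky, F. 2016. Knowledge Compilation Meets Communication Complexity. In *Proceedings of IJCAI*.

Darwiche, A., and Marquis, P. 2002. A Knowledge Compilation Map. *Journal of Artificial Intelligence Research* 17:229–264.

de Salvo Braz, R.; Amir, E.; and Roth, D. 2005. Lifted First-Order Probabilistic Inference. In *Proceedings of IJCAI*, 1319–1325.

Kůla, V.; Kuang, Q.; Wang, Y.; Wang, Y.; and Kuželka, O. 2025. Tractable Weighted First-Order Model Counting with Bounded Treewidth Binary Evidence. arXiv:2511.09174.

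Lampis, M. 2012. Algorithmic Meta-theorems for Restrictions of Treewidth. *Algorithmica* 64(1):19–37.

Meng, Q.; Pu, J.; Niu, H.; Wang, Y.; Wang, Y.; and Kuželka, O. 2026. On Knowledge Compilation for Two-Variable First-Order Logic. arXiv:2605.11796.

Valiant, L. G. 1979. The Complexity of Computing the Permanent. *Theoretical Computer Science* 8(2):189–201.

Van den Broeck, G. 2011. On the Completeness of First-Order Knowledge Compilation for Lifted Probabilistic Inference. In *Proceedings of NIPS*, 1386–1394.

Van den Broeck, G. 2013. *Lifted Inference and Learning in Statistical Relational Models*. Ph.D. Dissertation, KU Leuven.

Van den Broeck, G., and Darwiche, A. 2013. On the Complexity and Approximation of Binary Evidence in Lifted Inference. In *Proceedings of NIPS*.

Van den Broeck, G., and Davis, J. 2012. Conditioning in First-Order Knowledge Compilation and Lifted Probabilistic Inference. In *Proceedings of AAAI*.

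Van den Broeck, G.; Taghipour, N.; Meert, W.; Davis, J.; and De Raedt, L. 2011. Lifted Probabilistic Inference by First-Order Knowledge Compilation. In *Proceedings of IJCAI*, 2178–2185.
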